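# Approximating the Gain of k-Facility Relocation: An Error Bound Local to the Reassigned Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In k-facility relocation (k-FR), at most $k$ facilities of an existing set $F$ are moved to candidate sites so as to maximize the gain $\Delta$, the decrease in the users' total travel distance. Wang, Li, Wang and Cui stated the approximation ratio $\frac{g}{|F|}(1-\frac1e)$, where $k\le g\le |F|$. We show that no positive ratio can hold on all instances unless P = NP, and we replace their bound by one that depends on neither $k$ nor $|F|$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm for strongly connected directed networks attains gain at least $\Delta^*-T-\varepsilon\Delta^*$ and meets both budgets exactly. Here $\Delta^*$ is the optimal gain, and $T$ involves only the users whom an optimal relocation reassigns. On undirected networks, if those users' total distance falls by a factor of at least $\lambda\ge3$, the resulting ratio is $\frac{\lambda-3}{\lambda-1}-\varepsilon$. Assuming the Small-Set Expansion Hypothesis and NP ⊄ BPP, the constant $\frac{\lambda-3}{\lambda-1}$ is optimal for every $\lambda\ge 3$.

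**KEYWORDS:** Facility Relocation, Approximation Algorithm, Iterative Rounding, Hardness of Approximation

## 1 INTRODUCTION

An operator whose customers have moved may wish to move some facilities after them. Usually it can afford to move only a few, and most customers are unaffected. The natural measure of success is then the distance saved, which can be tiny compared with the total distance travelled.

Wang, Li, Wang and Cui [1] studied this objective for $k$ simultaneous relocations. Their main result, Theorem 5.10, asserts that the greedy algorithm FR2FP obtains a $\frac{g}{|F|}(1-\frac1e)$ fraction of the optimal gain $\Delta^*$. Here $g\ge k$ counts the greedy steps taken until the relocation budget runs out.

An improvement faces two obstacles. First, the gain can be negative, and even finding a positive gain is NP-hard. Indeed, the theorem of [1] fails as stated (Example 1), and some correction term is unavoidable. Second, approximating the total distance gives a poor correction term. A factor $\rho$ for the total distance loses $\rho-1$ times the optimal distance of *all* users, which can exceed $\Delta^*$ by any amount.

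Our correction term charges only users who change facility. For a relocation $O$ in an undirected network, let $T(O)$ be twice the distance that these users travel afterwards. Definition 4.2 covers directed networks. Our contributions are as follows.

- For fixed $\varepsilon>0$ and any strongly connected directed network, we compute in randomized polynomial time a relocation $H$ with
$$\Delta(H)\ \ge\ \max_O\{\Delta(O)-T(O)\}-\varepsilon\Delta^*$$
(Theorem 5.8). It uses no extra facility and no extra relocation.
- On undirected networks this gives the ratio $\frac{\lambda-3}{\lambda-1}-\varepsilon$ whenever an optimal relocation shortens the total distance of its reassigned users by a factor of at least $\lambda\ge3$ (Corollary 5.9). The constant exceeds $1-1/e$ for $\lambda>1+2e$ and tends to 1 as $\lambda$ grows, however small $k/|F|$ is.
- Under the Small-Set Expansion Hypothesis and NP ⊄ BPP, the ratio $\frac{\lambda-3}{\lambda-1}+\varepsilon$ is unattainable on those instances (Theorem 6.1). Under these assumptions, the coefficient of $T$ is therefore optimal.

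Section 2 reviews earlier work. Sections 3 and 4 give the model. Section 5 presents the algorithm, Section 6 proves the matching lower bound, and Section 7 concludes.

## 2 RELATED WORK

**Facility relocation.** Exact methods for one relocation appear in [2, 3], and a learned heuristic for several in [4]. The constraints of k-FR form a matroid. Hence [5] gives the ratio $1-1/e$ once the gain is shifted by a constant large enough to make it nonnegative. The error then grows with that constant.

**Min-dist objectives.** On undirected networks, minimizing the final total distance reduces to red-blue median. Friggstad and Zhang [6] approximate that problem within $5+\varepsilon$. This yields gain at least $\Delta^*-(4+\varepsilon)D^*$, where $D^*$ is the optimal total distance, and is the closest published exact-budget guarantee that we know. Fichtenberger et al. [7] obtain the factor 13 with $4k$ swaps.

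For ordinary k-median, recent work reaches $2+\varepsilon$ by iterative rounding [8] and goes below 2 [9, 10]. The preprint [11] gives $1+2/e+\varepsilon$, matching the lower bound of [12]. Even that factor, if carried over to k-FR, would leave an error of about $(2/e)D^*$. For an optimal relocation, our term $T$ is at most $2D^*$ and can be an arbitrarily small fraction of $D^*$. Certified algorithms [13] also localize their error, but to the places where the *output* differs from the comparison solution. Ours is localized to where the *initial* solution differs from it.

**Techniques.** Our closing step uses the nearest-unit rounding and the potential of Byrka et al. [8]. Splitting large rounding steps and accounting for them by local charges appears in [9]. We need, in addition, that a user's current facility is charged without loss and that several objectives are controlled at once.

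Our opening step uses radii in the style of Mettu and Plaxton [14] and cost shares in the style of Pál and Tardos [15]. It raises prices one site at a time, as do Ahmadian et al. [16]. The distinction between short and long moves is akin to the well-separated pairs of [7]. The lower bound combines the distance-1-or-3 construction used in [12] with the link between small-set expansion and dense subgraphs [17].

## 3 PRELIMINARIES

The road network is a strongly connected directed graph with nonnegative rational lengths and shortest-path distance $d$. Put
$$\bar d(a,b)=\max\{d(a,b),d(b,a)\}.$$
This is a pseudometric, and it equals $d$ on undirected networks. We write $d(a,X)=\min_{x\in X}d(a,x)$ and $r^+=\max\{r,0\}$. An empty minimum is $\infty$.

In [1], a mobile user is a distribution over reference locations. By linearity of expectation, each reference location can be treated as a static user weighted by its probability. We therefore take a nonempty set $U$ of users with rational weights $w_u>0$.

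Let $F$ be the existing facilities, with $m=|F|$, and let $C$ be a disjoint set of candidates. For $X\subseteq F\cup C$, define
$$D(X)=\sum_{u}w_u\,d(u,X),\qquad \Delta(X)=D(F)-D(X).$$
Considering each user separately gives
$$\Delta(F\cup X\cup X')\le\Delta(F\cup X)+\Delta(F\cup X').\tag{1}$$

Fix for each user a nearest existing facility $\sigma(u)$, its *home*. Put $h_u=d(u,\sigma(u))$ and $W_f=\sum_{u:\sigma(u)=f}w_u$.

## 4 PROBLEM DEFINITION

**Definition 4.1.** A *relocation* is a set $H\subseteq F\cup C$ with $|H|=m$ and $|H\cap C|\le k$. The **k-FR problem** asks for a relocation of maximum gain. This maximum is denoted by $\Delta^*$.

This is Definition 5.5 of [1]. We call $H$ *feasible* if $|H|\le m$ and $|H\cap C|\le k$. Adding existing facilities turns a feasible set into a relocation without lowering its gain.

**Definition 4.2.** Given a relocation $O$, let $o(u)\in O$ minimize $d(u,\cdot)$, with ties resolved in favour of $\sigma(u)$. User $u$ is *reassigned* if $o(u)\ne\sigma(u)$. For such a user put
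$$t_u=2\bar d(u,o(u))+\bigl(\bar d(u,\sigma(u))-h_u\bigr),$$
and put $t_u=0$ for all others. The **reassignment cost** of $O$ is $T(O)=\sum_uw_ut_u$.

On undirected networks, $t_u=2d(u,O)$ for every reassigned user.

**Definition 4.3.** Let $\Delta(O)>0$. The **contraction** $\lambda(O)\in(1,\infty]$ is the ratio of $\sum w_uh_u$ to $\sum w_ud(u,O)$, both sums ranging over the reassigned users.

## 5 SOLUTIONS TO k-FR

We first explain why a correction term is needed.

**Example 1.** Place users of weights $2,1,2$ at the points $0,10,20$ of a line. Let $F=\{-1,20\}$, $C=\{0,10\}$ and $k=1$. Then $D(F)=12$, and $\{0,20\}$ has gain 2. FR2FP builds its solution greedily from the empty set. It selects 10, which exhausts the budget, and then 20. Its gain is $-8$. The proof in [1] invokes the greedy bound for submodular functions, which requires a nonnegative value at the empty set. The gain does not meet this requirement.

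**Proposition 5.1.** *Unless P = NP, no polynomial-time algorithm finds a positive gain whenever $\Delta^*>0$, even on undirected networks.*

*Proof.* Take a graph with a nonempty vertex cover $F$. Subdivide each edge by a user of weight 2. Join a hub to every original vertex and to a new site $c$ carrying a user of weight 1. All lengths are 1. The candidates are $c$ and the original vertices outside $F$, and $k=|F|$.

Opening $c$ saves 2, and each uncovered edge loses 4. So a relocation has positive gain exactly when it consists of $c$ and a vertex cover of size $|F|-1$. Repeated calls would find a minimum vertex cover. □

For the rest of this section, fix $\varepsilon\in(0,1]$ and put $\eta=1/\lceil40/\varepsilon\rceil$. Assume $m\ge2$, since enumeration solves the case $m=1$. Scale weights and lengths to integers.

Let $O$ maximize $\Delta(O)-T(O)$. We may assume that this maximum is positive, as otherwise $F$ meets our guarantee. The algorithm tries every power of two $B$ from 1 to $2D(F)$. We analyse a choice with
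$$T(O)<\Delta(O)\le\Delta^*\le B\le2\Delta^*.$$

### 5.1 A Basic Solution for Few Long Moves

#### 5.1.1 Short and long moves

For $f\in F$, let $\nu(f)$ be a $\bar d$-nearest other member of $F$, and put $\iota(f)=\bar d(f,\nu(f))$. The *positions* of $f$ are
$$M(f)=\{f\}\cup\{c\in C:\bar d(f,c)<\eta\,\iota(f)\}.$$
These sets are pairwise disjoint because $\eta<1/2$. A *placement* of $K\subseteq F$ chooses a position $\mu(f)\in M(f)$ for each $f\in K$. Every placement satisfies
$$d(u,\mu(f))\le d(u,f)+\eta\,\bar d(\sigma(u),f)\qquad\text{for }f\ne\sigma(u).\tag{2}$$

Let $\mu^*(f)$ be a $\bar d$-nearest member of $O$ to $f$, with $\mu^*(f)=f$ for $f\in O$. If $f\notin O$, all users with home $f$ are reassigned. Each reassigned user has $\bar d(\sigma(u),o(u))\le h_u-d(u,O)+t_u$. Hence
$$\sum_{f\in F}W_f\,\bar d(f,\mu^*(f))\le\Delta(O)+T(O)\le2B.\tag{3}$$

Let $R=\{f\in F:\mu^*(f)\notin M(f)\}$ be the set of *long moves*, and let $q=|R|\le k$. Our first lemma says that a constant fraction of these facilities can be closed at bounded cost, with no replacement.

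**Lemma 5.2.** *There is $R^-\subseteq R$ with $|R^-|\ge q/3$, $\nu(R^-)\cap R^-=\emptyset$ and $\sum_{f\in R^-}W_f\iota(f)\le2B/\eta$. If $q\ge1$, then every $A\subseteq C$ satisfies*
$$\Delta(F\cup A)\le\Bigl(\frac{3|A|}{q}+1\Bigr)\frac{3B}{\eta}.$$

*Proof.* Consider the graph on $R$ whose edges are the pairs $\{f,\nu(f)\}\subseteq R$. No subgraph has more edges than vertices, so the graph is 3-colourable. Let $R^-$ be a largest colour class. Each $f\in R$ has $\bar d(f,\mu^*(f))\ge\eta\iota(f)$, so (3) bounds the sum.

If $A'\subseteq C$ and $|A'|\le|R^-|$, then $(F\setminus R^-)\cup A'$ is feasible. Sending users from each $f\in R^-$ on to $\nu(f)$ shows that its cost is at most $D(F\cup A')+2B/\eta$. Thus $\Delta(F\cup A')\le B+2B/\eta\le3B/\eta$. Split $A$ into at most $3|A|/q+1$ such sets and apply (1). □

**Lemma 5.3.** *Let $F\cap O\subseteq K^*\subseteq F\setminus R$ and $A^*=O\setminus\mu^*(K^*)$. Then $A^*\subseteq C$ and $|A^*|=m-|K^*|$. If $o(u)=\mu^*(f)$ with $f\in K^*$, then:*

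*(a) $d(u,\mu^*(\sigma(u)))\le d(u,O)+t_u$ when $\sigma(u)\in K^*$;*

*(b) $d(u,f)+(1+2\eta)\bar d(\sigma(u),f)\le d(u,O)+(1+10\eta)t_u$ when $\sigma(u)\notin K^*$.*

*Proof.* The map $\mu^*$ fixes $F\cap O$ and is injective on $K^*$. This gives the claims about $A^*$.

The case $f=\sigma(u)$ is immediate. Otherwise put $\rho=\bar d(\sigma(u),f)$, so that $\bar d(f,o(u))\le\eta\rho$. Since $h_u\le\bar d(u,f)$,
$$\rho\le\bigl(\bar d(u,\sigma(u))-h_u\bigr)+2\bar d(u,f)\le t_u+2\eta\rho.$$
Hence $\rho\le t_u/(1-2\eta)$. Also $h_u\le d(u,f)\le d(u,O)+\eta\rho$.

The left side of (a) is at most $h_u+\eta\rho\le d(u,O)+2\eta\rho$. The left side of (b) is at most $d(u,O)+(1+3\eta)\rho$. Both claims follow from $\eta\le1/4$. □

#### 5.1.2 Algorithm design

**Lemma 5.4.** *For any constant $q_0$, a polynomial-time procedure finds a feasible $H$ with $D(H)\le D(O)+T(O)+10\eta B$, provided that $q<q_0$.*

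*Proof.* Use Lemma 5.3 with $K^*=F\setminus R$. Guess $R$ and $A^*$, each of size $q$. For a placement $\mu$ of $K^*$, inequality (2) bounds the distance from $u$ to $\mu(K^*)\cup A^*$ by
$$\begin{cases}\min\{d(u,A^*),\,d(u,\mu(\sigma(u)))\}&\text{if }\sigma(u)\in K^*,\\[2pt] \min\bigl\{d(u,A^*),\,\min_{f\in K^*}[d(u,f)+\eta\bar d(\sigma(u),f)]\bigr\}&\text{otherwise.}\end{cases}$$
The weighted sum of these bounds is a constant plus one term for each $f\in K^*$, and that term depends only on $\mu(f)$.

Minimize the sum subject to moving at most $k-q$ facilities: find the best position of each facility and take the largest savings. The result is feasible. The placement $\mu^*$ is eligible, and by Lemma 5.3 its sum is at most $D(O)+(1+10\eta)T(O)$. □

### 5.2 An Advanced Solution for Many Long Moves

When $q$ is large, we first decide which existing facilities survive and then open candidates. The opening step is governed by a price that is not known in advance. We therefore make the closing step good for all prices in a grid simultaneously.

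#### 5.2.1 Opening candidates

For $c\in C$ and a price $P\ge0$, let $r_c(P)$ be the largest $r\ge 0$ satisfying
$$\sum_uw_u\bigl(r-2\bar d(u,c)\bigr)^+=P.$$
Define
$$\beta_u^P=\min_{c\in C}\{d(u,c)+r_c(P)\},\qquad\Phi_P(X)=\sum_uw_u\min\{\beta_u^P,d(u,X)\}.$$
All three quantities are nondecreasing in $P$. For any $U'\subseteq U$ and $c\in C$, the definition of $r_c(P)$ gives
$$\sum_{u\in U'}w_u\beta_u^P\le P+\sum_{u\in U'}w_u\bigl(d(u,c)+2\bar d(u,c)\bigr).\tag{4}$$

**Lemma 5.5.** *Let $X\subseteq F\cup C$, let $s\ge0$ be an integer, and let $\mathcal P=\{0,\pi,2\pi,\dots,P_{\max}\}$ be a grid with step $\pi>0$. In time polynomial in the input size and $|\mathcal P|$, one can find $A\subseteq C$ such that either*

*(i) $|A|\le s$ and $D(X\cup A)\le\Phi_P(X)-(P-\pi)^+s$ for some $P\in\mathcal P$, or*

*(ii) $|A|>s$ and $D(X\cup A)\le\Phi_{P_{\max}}(X)-P_{\max}|A|$.*

*Proof.* Give each candidate its own price $p_c$, initially 0, and write $r_c=r_c(p_c)$. Keep an ordered list $A$, initially empty. Call $c$ *uncovered* if $d(c,X\cup A)>r_c$. To *complete* $A$, repeatedly append an uncovered candidate of smallest radius until none remains.

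First complete $A$. Then visit the candidates in round-robin order. At each visit, raise $p_c$ by $\pi$, delete $c$ from $A$ if it is present, and complete $A$. Stop after the first completion, including the initial one, at which $|A|\le s$ or all prices equal $P_{\max}$.

Let $A_{<c}$ denote the predecessors of $c$ in the list. Every $c\in A$ always satisfies
$$r_c<d(c,X\cup A_{<c}),\qquad r_c\le d(c,c')+r_{c'}\quad\text{for all }c'\in C.\tag{5}$$
When $c$ is appended, the first inequality holds by definition. For the second, an uncovered $c'$ has $r_{c'}\ge r_c$, while a covered $c'$ gives $r_c<d(c,X\cup A)\le d(c,c')+r_{c'}$. Deleting other candidates and raising their radii preserves (5).

Put $\beta_u=\min_c\{d(u,c)+r_c\}$. By (5) and the triangle inequality, each $c\in A$ satisfies
$$\min\{\beta_u,d(u,X\cup A_{<c})\}\ge r_c-d(c,u).$$
Adding $c$ therefore lowers this minimum by at least $(r_c-2\bar d(u,c))^+$. The weighted sum of these decreases is at least $p_c$. After a completion, $d(u,X\cup A)\le\beta_u$ for every $u$. Telescoping along the list gives
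$$D(X\cup A)\le\sum_uw_u\min\{\beta_u,d(u,X)\}-\sum_{c\in A}p_c.$$

If the initial completion has $|A|\le s$, then (i) holds with $P=0$. If $|A|\le s$ first occurs later, then $|A|=s$, because each visit deletes at most one candidate. All prices then lie in $\{P-\pi,P\}$ for some $P\in\mathcal P$, and (i) holds again. In the remaining case (ii) holds. □

#### 5.2.2 Closing existing facilities

Let $\ell$ be a pseudometric on $F$. A *demand* $j$ has a home $\sigma_j\in F$, a weight $w_j>0$, a cap $b_j\ge0$, and a function $e_j:F\to\mathbb R_{\ge0}$ that is 1-Lipschitz for $\ell$. Put
$$\kappa_j(K)=\min\Bigl\{b_j,\min_{f\in K}e_j(f)\Bigr\},\qquad\hat e_j(f)=e_j(f)+\ell(\sigma_j,f).$$
The *cost* of a family of demands under $K$ is $\sum_jw_j\kappa_j(K)$.

Given $y\in[0,1]^F$, an *assignment* consists of numbers $0\le x_{jf}\le y_f$ with $|x_j|:=\sum_fx_{jf}\le1$. Its *fractional cost* is
$$\sum_jw_j\Bigl(\sum_fx_{jf}\hat e_j(f)+(1-|x_j|)b_j\Bigr).$$

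**Lemma 5.6.** *Fix an integer $n\ge1$ and $\delta\in(0,1)$, and let $q$ be sufficiently large in terms of $n$ and $\delta$. Suppose we are given $y\in[0,1]^F$ with $\sum_f(1-y_f)\le2q$, at most $n$ vectors in $[-1,1]^F$, and at most $n$ families of demands. Each family comes with an assignment of fractional cost at most $\Lambda$, where $\Lambda>0$.*

*In polynomial time and with probability at least $1/2$, one can find $K\subseteq F$ and $Y\in[0,1]^F$, with $Y$ supported on $K$, such that:*

*(a) $|K|\le\sum_fy_f+\delta q$;*

*(b) $|\langle v,Y-y\rangle|\le\delta q$ for each given vector $v$;*

*(c) the cost of each family under $K$ exceeds its fractional cost by at most $\delta\Lambda$.*

*Proof.* Scale the weights so that $\Lambda=1$. Increase $n$ by one and include the all-ones vector. Put
$$\tau=\ln(48/\delta),\qquad\theta=\frac{\delta^2}{5000\,n^2\tau},$$
and assume $q\ge336\,n\tau/(\theta\delta)$.

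Replace each cap by $\min\{b_j,2/w_j\}$. This does not raise any fractional cost. If (c) holds for the new caps, then each family costs less than 2, so the replacement changes no $\kappa_j(K)$. Next split each demand into $\lceil2/\theta\rceil$ copies of equal weight. We now have $w_jb_j\le\theta$.

*State.* We run a continuous-time process. It keeps an open set $K$, a live set $L$, a vector $Y$ and the assignments $x$. Initially $K=\emptyset$, $L=F$ and $Y=y$. Writing $\kappa_j=\kappa_j(K)$, define
$$\psi_j=\sum_fx_{jf}\hat e_j(f)+(1-|x_j|)\kappa_j.$$
Initially and after every step, set $x_{jf}=0$ whenever $\hat e_j(f)\ge\kappa_j$. This does not raise $\psi_j$, and it ensures $\psi_j\le b_j$.

Introduce a dummy facility $\bot$ with $y_\bot=1$ and $\ell(f,\bot)=e_j(\bot)=\infty$. For $f\in L$, form a distribution $p_{f\cdot}$ by collecting one unit of $y$-mass from $L\cup\{\bot\}$ in order of distance from $f$, beginning with $f$ itself.

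*Actions.* There are two kinds of action, each with a *pivot* $g\in L\cup\{\bot\}$.

- $\mathrm{Retire}(f,g)$, for $f\in L$, has rate $p_{fg}$. It removes $f$ from $L$, sets $Y_f=\mathbf 1[g=f]$, and sets $x_{jf}=0$ for all $j$. It *charges* $x_{jf}(\min\{\kappa_j,e_j(g)\}-\hat e_j(f))^+$ to each demand $j$. It charges $v_f(\mathbf 1[g=f]-y_f)/q$ to each vector $v$.
- $\mathrm{Settle}(j,g)$ has rate $x_{jg}$ and sets $x_j=0$. It charges $e_j(g)-\psi_j$ to demand $j$.

The charge to a family is the weighted sum of the charges to its demands. The *size* of an action is the sum of the absolute values of its family and vector charges.

Call a Retire action *heavy* if its family charges sum to more than $\theta$. We reset the demand and family charges of heavy actions to zero. After this reset, every action has size at most $\theta+n/q\le2\theta$.

*Batches.* For each pivot $g$ and each $\xi\in(0,y_g]$, list the actions with pivot $g$ and rate at least $\xi$. If $g\ne\bot$, the list contains $\mathrm{Retire}(g,g)$, and we put it first. Cut the list greedily into batches of total size at most $4\theta$. Every batch but the last has size above $2\theta$.

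Each batch fires with intensity $d\xi$. A firing performs the actions in the batch and adds $g$ to $K$ unless $g=\bot$. It also adds $f$ to $K$ for every heavy $\mathrm{Retire}(f,g)$ in the batch. Everything is then recomputed. No action with pivot $g$ has rate above $y_g$, so each action occurs at exactly its stated rate. At time $\tau$ we stop and add $L$ to $K$.

*Charges bound the growth of $\psi_j$.* After a batch with pivot $g$, the new value $\kappa'_j$ is at most $\min\{\kappa_j,e_j(g)\}$. It is also at most $\hat e_j(f)$ for each $f$ retired by a heavy action.

If the batch settles $j$, then $\psi_j$ grows by at most $e_j(g)-\psi_j$, and all other charges to $j$ are nonnegative. Otherwise $\psi_j$ grows by at most $\sum_fx_{jf}(\kappa'_j-\hat e_j(f))$, summed over the retired $f$. In both cases the growth is at most the batch's charge to $j$.

*Drift.* The charges to a vector have zero drift because $p_{ff}=y_f$. Now fix a demand and omit its index. Put
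$$E=\sum_gx_g\hat e(g),\qquad I=\sum_gx_g\ell(\sigma,g).$$
For $f$ with $x_f>0$, the charge of $\mathrm{Retire}(f,g)$ before any reset is at most $x_f\varphi_f(\ell(f,g))$, where
$$\varphi_f(r)=\bigl(\min\{\kappa,e(f)+r\}-\hat e(f)\bigr)^+.$$
This function is nondecreasing, and $\varphi_f(\infty)=\kappa-\hat e(f)$. The triangle inequality through $\sigma$ gives $\varphi_f(\ell(f,g))\le\ell(\sigma,g)$ for $g\in F$.

The vector $x$, completed by mass $1-|x|$ on $\bot$, is one way to collect a unit of $y$-mass from $L\cup\{\bot\}$. The distribution $p_{f\cdot}$ is the nearest way, so the mean of $\varphi_f(\ell(f,\cdot))$ under it is no larger. Thus the Retire actions contribute drift at most
$$|x|\,I+(1-|x|)(|x|\kappa-E).$$
The Settle actions contribute exactly
$$E-I-|x|\psi=-I-(1-|x|)(|x|\kappa-E).$$
The total is at most $-(1-|x|)I\le0$, and resets only lower it. Consequently each family has $\mathbb E\sum_jw_j\psi_j\le1$ at all times.

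*Fluctuations.* Let $\Omega$ be the sum over all actions of rate times size, computed before resets. Each vector contributes at most $\sum_f2y_f(1-y_f)/q\le4$ to $\Omega$.

For one demand, the drift calculation bounds the rate-weighted Retire charges by $|x|\psi-(E-I)\le\psi$. The rate-weighted absolute Settle charges sum to at most $\sum_gx_ge(g)+\psi\le2\psi$. Hence $\mathbb E\,\Omega\le7n$ at all times.

For each family or vector, the accumulated charge minus its accumulated drift is a martingale. A batch has size at most $4\theta$, so the variance of this martingale at time $\tau$ is at most
$$4\theta\int_0^\tau\mathbb E\,\Omega\,dt\le28\,n\theta\tau.$$
By Chebyshev's inequality, all of these at most $2n$ martingales end within $\delta/3$ of zero, except with probability $504\,n^2\theta\tau/\delta^2\le1/8$.

This event gives (b), with $\delta/3$ in place of $\delta$. It also gives (c): once $L$ is opened, every $f$ with $x_{jf}>0$ is open, so the final $\kappa_j$ is at most the value of $\psi_j$ at time $\tau$.

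*The size of $K$.* Call an opening *extra* if it is caused by a heavy action, or if it opens the pivot of a batch that is not first in its list. Every other facility opened before time $\tau$ has $Y_f=1$. So
$$|K|\le\sum_fY_f+\sum_{f\in L}(1-y_f)+\#\{\text{extra openings}\}.$$
On the event above, the first term is at most $\sum_fy_f+\delta q/3$.

Each live facility retires at total rate 1, so the second term has mean at most $2qe^{-\tau}=\delta q/24$. Extra openings occur at rate at most $\Omega/\theta+\Omega/(2\theta)$, so the third term has mean at most $14n\tau/\theta\le\delta q/24$. By Markov's inequality, each of these two terms exceeds $\delta q/3$ with probability at most $1/8$. Thus (a)–(c) hold together with probability at least $5/8$.

*Running time.* Each state has polynomially many distinct lists. Each firing permanently retires a facility or settles a demand, so there are polynomially many firings. Simulating the process with polynomially many bits of precision loses less than $1/8$ in probability. □

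#### 5.2.3 Algorithm design

Set
$$N=\frac{160}{\eta^4},\qquad n=N+3,\qquad\delta=\frac{\eta^4}{400},\qquad\pi=\frac{\eta B}{q},\qquad\Lambda=\frac{330B}{\eta^3}.$$
Let $\mathcal P=\{0,\pi,\dots,N\pi\}$, so that $P_{\max}=160B/(\eta^3q)$. Let $q_0\ge n/\delta$ be a constant large enough for Lemma 5.6. In particular $q_0\ge6/\eta^2$.

For each $P\in\mathcal P$, create a family with one demand per user $u$. Its home is $\sigma(u)$, its weight is $w_u$, its cap is $(\beta_u^P-h_u)^+$, and
$$e_u(f)=d(u,f)-h_u+\eta\,\bar d(\sigma(u),f).$$
This function is nonnegative and 1-Lipschitz for $\ell=(1+\eta)\bar d$. Note that
$$\hat e_u(f)=d(u,f)-h_u+(1+2\eta)\bar d(\sigma(u),f).$$
Write $\mathrm{cost}_P$ and $\mathrm{frac}_P$ for the cost and fractional cost of this family.

We allow only the positions $M'(f)=\{c\in M(f):W_f\bar d(f,c)\le2B/q\}$. Put
$$S_P=\sum_uw_u\min\{\beta_u^P,h_u\},$$
$$G_P(f,c)=\sum_{u:\sigma(u)=f}w_u\bigl(\min\{\beta_u^P,d(u,c)\}-\min\{\beta_u^P,h_u\}\bigr).$$
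Then $|G_P(f,c)|\le W_f\bar d(f,c)$. For any placement $\mu$ of any $K\subseteq F$,
$$\Phi_P(\mu(K))\le S_P+\sum_{f\in K}G_P(f,\mu(f))+\mathrm{cost}_P(K).\tag{6}$$
To see this, serve a user with $\sigma(u)\in K$ at $\mu(\sigma(u))$, and apply (2) to every other user.

Our linear program has variables $y_{fc}\ge0$ for $c\in M'(f)$, with $y_f:=\sum_cy_{fc}\le1$. It has an assignment $x^P$ under $y$ for each family, a number $a\ge0$ of further candidates, and an objective variable $Z$. Write $z=\sum_f(1-y_f)$. The program minimizes $Z$ subject to
$$z\le2q,\qquad\sum_{f,c}y_{fc}W_f\bar d(f,c)\le2B,\qquad\mathrm{frac}_P(x^P)\le\Lambda\quad(P\in\mathcal P),\tag{7}$$
$$S_P+\sum_{f,c}y_{fc}G_P(f,c)+\mathrm{frac}_P(x^P)\le Z+Pa\quad(P\in\mathcal P),\tag{8}$$
$$a\le z-\eta^2q/3,\qquad a+\sum_f\sum_{c\ne f}y_{fc}\le k-\eta^2q.\tag{9}$$

During rounding we track the following $n$ *test functions* $\phi(f,c)$:
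$$\mathbf 1[c\ne f],\qquad\frac q{2B}W_f\bar d(f,c),\qquad\frac q{2B}G_P(f,c)\quad(P\in\mathcal P).$$
Each takes values in $[-1,1]$ and vanishes at $c=f$. Its associated vector is $v_f=\sum_cy_{fc}\phi(f,c)/y_f$, with $0/0$ read as 0.

> **Algorithm 1.** Record $F$ and the outputs of Lemma 5.4. For each guess of $B$ and of $q\in[q_0,\min\{k,m\}]$, run the following steps, abandoning the guess if a step fails.
>
> 1. Solve the linear program (7)–(9).
> 2. Apply Lemma 5.6 to the families and the test vectors, obtaining $K$ and $Y$.
> 3. Consider the choices of one distribution $y'_{f\cdot}$ on $M'(f)$ for each $f\in K$ such that $\sum y'_{fc}\phi(f,c)\le\sum y_{fc}\phi(f,c)+\delta q$ for every test function. Find a vertex of this polytope. Set $\mu(f)=c$ if $y'_{fc}=1$, and $\mu(f)=f$ if there is no such $c$.
> 4. Apply Lemma 5.5 with $X=\mu(K)$ and $s=\lfloor a+\eta^2q/6\rfloor$. Record $X\cup A$.
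>
> Return the best feasible recorded set, padded to size $m$.

#### 5.2.4 Theoretical study

**Lemma 5.7.** *For the correct $B$ and $q\ge q_0$, the linear program is feasible and its optimum satisfies $Z\le D(O)+T(O)+17\eta B$.*

*Proof.* We construct two integral points satisfying (7) and (8), and mix them to obtain (9).

*The first point follows $O$.* Let $K^*=\{f\in F\setminus R:\mu^*(f)\in M'(f)\}$, and let $A^*$ be as in Lemma 5.3. By (3), at most $q$ members of $F\setminus R$ lie outside $K^*$. Set $y_{f,\mu^*(f)}=1$ for $f\in K^*$, and set $a=|A^*|$. Then $a=z\le2q$, and
$$a+\sum_f\sum_{c\ne f}y_{fc}=|O\cap C|\le k.$$
The middle constraint of (7) follows from (3).

Assign each user, in every family, as follows. We also note its contribution per unit weight to the left side of (8).

- If $\sigma(u)\in K^*$, assign it to $\sigma(u)$. It contributes $\min\{\beta_u^P,d(u,\mu^*(\sigma(u)))\}$.
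- If $\sigma(u)\notin K^*$ and $o(u)\in A^*$, leave it unassigned. It contributes $\beta_u^P$.
- Otherwise assign it to the $f\in K^*$ with $o(u)=\mu^*(f)$. It contributes at most $h_u+\hat e_u(f)$.

Every user with $o(u)\in A^*$ is reassigned and contributes at most $\beta_u^P$. Apply (4) to these users, once for each member of $A^*$, and apply Lemma 5.3 to the rest. Any set $U'$ of users then contributes at most
$$Pa+\sum_{u\in U'}w_u\bigl(d(u,O)+(1+10\eta)t_u\bigr).$$
Taking $U'=U$ gives (8) with $Z_1=D(O)+(1+10\eta)T(O)$.

Only users with $\sigma(u)\notin K^*$ add to $\mathrm{frac}_P$, and each adds at most its contribution above. They are reassigned, so $d(u,O)\le t_u/2$. Taking $U'$ to be these users gives $\mathrm{frac}_P\le2qP_{\max}+2B\le\Lambda$.

*The second point closes $R^-$.* Set $y_{ff}=1$ for $f\notin R^-$ and $a=0$. Then $q/3\le z\le q$. Assign each user to its home if that is open, and otherwise to $\nu(\sigma(u))$. In the latter case $\hat e_u(\nu(\sigma(u)))\le3\iota(\sigma(u))$. By Lemma 5.2, $\mathrm{frac}_P\le6B/\eta\le\Lambda$. So (7) and (8) hold with $Z_2=D(F)+6B/\eta$.

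Give the two points weights $1-\eta^2$ and $\eta^2$. Then $z-a\ge\eta^2q/3$. The number of candidates is at most $(1-\eta^2)k\le k-\eta^2q$. So (9) holds. Finally, $Z_2-Z_1\le B+6B/\eta$, whence $Z\le Z_1+7\eta B$. □

**Theorem 5.8.** *Fix $\varepsilon\in(0,1]$. On every strongly connected directed network, Algorithm 1 runs in polynomial time and returns a relocation $H$. With probability at least $1/2$,*
$$\Delta(H)\ \ge\ \max_O\{\Delta(O)-T(O)\}-\varepsilon\Delta^*,$$
*where the maximum is over all relocations. Taking the best of $r$ runs lowers the failure probability to $2^{-r}$.*

*Proof.* There are polynomially many guesses, and each takes polynomial time. Since $20\eta B\le\varepsilon\Delta^*$, it suffices to record a feasible set of cost at most $D(O)+T(O)+20\eta B$. Lemma 5.4 does this if $q<q_0$. Otherwise consider the correct guesses, and condition on the success of Lemma 5.6.

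*Step 3.* For $f\in K$ and $c\ne f$, put $y'_{fc}=Y_fy_{fc}/y_f$, and put the remaining mass on $c=f$. Each test sum then equals $\langle v,Y\rangle$. By Lemma 5.6(b), the polytope is nonempty.

A vertex has at most $|K|+n$ positive coordinates, so at most $n$ of its distributions are not point masses. Replacing these raises each test sum by at most $n\le\delta q$. Every test sum of $\mu$ therefore exceeds its value in the linear program by at most $2\delta q$. In particular,
$$\sum_{f\in K}W_f\bar d(f,\mu(f))\le2B+4\delta B\le3B.\tag{10}$$
By (6), (8) and Lemma 5.6(c), every $P\in\mathcal P$ satisfies
$$\Phi_P(X)\le Z+Pa+4\delta B+\delta\Lambda\le Z+Pa+\eta B.\tag{11}$$

*The budgets.* Since $\eta^2q/6\ge1$, we have $s\ge a$. By (9) and Lemma 5.6(a),
$$|X|+s\le(m-z+\delta q)+(z-\eta^2q/6)\le m,$$
$$|X\cap C|+s\le k-\eta^2q+2\delta q+\eta^2q/6\le k.$$

*Outcome (ii) of Lemma 5.5 is impossible.* The set $X\cup(F\setminus K)$ is a relocation, so its gain is at most $B$. By (10), its cost is at most $D(F\cup X)+3B$, since users can follow their homes to the new positions. Hence $\Delta(F\cup X)\le4B$. By (1) and Lemma 5.2,
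$$D(X\cup A)\ge D(F\cup X\cup A)\ge D(F)-4B-\Bigl(\frac{3|A|}q+1\Bigr)\frac{3B}\eta.$$

Suppose that (ii) holds, and put $\gamma=|A|-a$. Then $\gamma>\eta^2q/6$ and $|A|\le\gamma+2q$. Lemma 5.7 and $T(O)<\Delta(O)$ give $Z+\eta B\le D(F)+B$. So (ii) and (11) give
$$D(X\cup A)\le D(F)+B-P_{\max}\gamma.$$
Comparing the two bounds,
$$P_{\max}\gamma\le5B+\Bigl(\frac{3\gamma}q+7\Bigr)\frac{3B}\eta\le\frac{9B\gamma}{\eta q}+\frac{22B}\eta.$$
Dividing by $\gamma$ yields $P_{\max}\le141B/(\eta^3q)$, a contradiction.

*The cost.* Outcome (i) holds, so $X\cup A$ is feasible. Using (11), $s\ge a$ and $a\le2q$, we obtain
$$D(X\cup A)\le Z+Pa+\eta B-(P-\pi)a\le Z+3\eta B.$$
Lemma 5.7 completes the proof. □

**Corollary 5.9.** *Suppose that the network is undirected and some optimal relocation has contraction at least $\lambda\ge3$. Then, with probability at least $1/2$, Algorithm 1 attains*
$$\Delta(H)\ge\Bigl(\frac{\lambda-3}{\lambda-1}-\varepsilon\Bigr)\Delta^*.$$
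*The algorithm does not need to know $\lambda$.*

*Proof.* Let $O$ be that relocation. Its reassigned users travel a total distance $T(O)/2$ after the relocation and $\Delta^*+T(O)/2$ before it. Hence $T(O)\le2\Delta^*/(\lambda-1)$. □

## 6 TIGHTNESS OF THE GUARANTEE

For a regular, possibly edge-weighted graph on $V$, let $\Gamma$ be its adjacency matrix scaled to have unit row sums. Write $\Gamma(S)=\sum_{v,v'\in S}\Gamma_{vv'}$.

The **Small-Set Expansion Hypothesis** [17] states that for every $\zeta>0$ there is $\delta\in(0,1)$ such that, with $s=\delta|V|$, it is NP-hard to distinguish the following cases.

- YES: some set $S$ of size $s$ has $\Gamma(S)\ge(1-\zeta)s$.
- NO: every set $S$ of size $s$ has $\Gamma(S)\le\zeta s$.

**Theorem 6.1.** *Assume this hypothesis and NP ⊄ BPP. Fix $\lambda\ge3$ and $\varepsilon>0$. No randomized polynomial-time algorithm attains, with probability at least $1/2$, the ratio $\frac{\lambda-3}{\lambda-1}+\varepsilon$ on all undirected instances having an optimal relocation of contraction at least $\lambda$.*

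*Proof.* Choose a rational $\gamma>(\lambda-3)/2$ with $\frac\gamma{\gamma+1}<\frac{\lambda-3}{\lambda-1}+\varepsilon$. Let $J$ be a large integer constant, and put $\zeta=J^{-3}$. Take an instance of the problem above, where we may assume $s\ge2$. Put $k=Js$.

*Construction.* All roads have length 1.

- For each $v\in V$, create existing facilities $f_{v,1},\dots,f_{v,J}$ and a candidate $c_v$.
- For each $i\le J$ and each ordered pair with $\Gamma_{vv'}>0$, create an *edge user* of weight $\Gamma_{vv'}$, adjacent to $f_{v,i}$ and $c_{v'}$.
- Create $k-s$ further candidates, each with a *resident user* at the same node. One resident has weight $1+\gamma k$, and the others have weight 1.
- Join all existing facilities and all candidates to a hub.

An edge user pays 1 if one of its two neighbours is open, and 3 otherwise. The edge users of each existing facility have total weight 1. A resident pays 0 if its candidate is open, and 2 otherwise.

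For a relocation $H$, let $Q$ be the weight of edge users paying 3, and let $Q'$ be the weight of residents paying 2. Then
$$\Delta(H)=2(k-s+\gamma k)-2Q-2Q'.$$

*YES case.* Close the $k$ facilities $f_{v,i}$ with $v\in S$. Open $c_v$ for $v\in S$, together with all the residents' candidates. Then $Q\le\zeta k$ and $Q'=0$, so
$$\Delta^*\ge2(\gamma+1-2/J)k.$$
Every optimal relocation $O$ therefore has $Q+Q'\le\zeta k$. An edge user is reassigned only if its home closes, so reassigned edge users have total weight at most $k$. The reassigned users thus travel at most $k+2Q+2Q'\le(1+2\zeta)k$ under $O$. For large $J$,
$$\lambda(O)\ge1+\frac{2(\gamma+1-2/J)}{1+2\zeta}\ge\lambda.$$

*NO case.* Let $H$ close $b\le k$ facilities. Let $S'$ be the set of vertices $v$ for which some $f_{v,i}$ is closed or $c_v$ is open. Then $|S'|\le2Js$.

If $|S'|\ge s$, averaging over its subsets of size $s$ gives
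$$\Gamma(S')\le\frac{|S'|(|S'|-1)}{s(s-1)}\,\zeta s\le8J^2\zeta s.$$
If $|S'|<s$, the final bound follows by enlarging $S'$ to size $s$.

The edge users with a closed home have total weight $b$. Those among them with an open neighbour have weight at most $J\,\Gamma(S')\le8k/J$. Hence $Q\ge b-8k/J$. Since $H$ opens only $b$ candidates, the residents save at most $2(b+\gamma k)$. It follows that
$$\Delta^*\le2(\gamma+8/J)k.$$

For large $J$, the quotient $(\gamma+8/J)/(\gamma+1-2/J)$ is less than $\frac{\lambda-3}{\lambda-1}+\varepsilon$. On a YES instance, the supposed algorithm would therefore find, with probability at least $1/2$, a gain that no NO instance admits. This would put NP inside BPP. □

## 7 CONCLUSION

The gain of k-FR admits no positive approximation ratio in general unless P = NP. On strongly connected directed networks, it can nevertheless be approximated up to $\varepsilon\Delta^*$ and a term that involves only the reassigned users. On undirected networks with contraction at least $\lambda\ge3$, this determines the approximation threshold as $\frac{\lambda-3}{\lambda-1}$, assuming the Small-Set Expansion Hypothesis and NP ⊄ BPP.

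The algorithm is theoretical: the degree of its running time depends on $\varepsilon$, and we report no experiments. A practical version, a deterministic version, and a proof of the threshold from P ≠ NP alone are left open.
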